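# Sharp Conditions for Fiedler-Based Leader Identification in Semi-Autonomous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the leaders of a semi-autonomous consensus network occupy the smallest entries of the Fiedler vector of the grounded Laplacian. Graphs are connected, undirected and unweighted, and leaders have unit gain. A theorem of Matmon and Zelazo asserts this separation for non-adjacent leaders once the follower degrees are large. We show that no degree bound independent of the network size suffices, and we obtain three sharp criteria, all allowing adjacent leaders.

First, if the follower graph is connected with largest effective resistance $\rho$, then any $k$ leaders with at most $d$ follower neighbors each are separated when $kd\rho<1$. The constant 1 is optimal. For $k\ge100$ and $d$ at most half the number of followers, the condition is necessary up to a factor 100 on every such follower graph. Second, if leaders have comparable numbers of follower neighbors and each follower sees boundedly many leaders, algebraic connectivity of order $\log(2kd)$ in the follower graph suffices, and the factor $\log k$ cannot be removed. Third, minimum degree $\lceil 2n/3\rceil-1$ in an $n$-node network separates every leader set, and this value is exact for all $n\ge12$. For almost every initial state, two sufficiently late velocity measurements recover the leaders of a separated network.

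## I. INTRODUCTION

An observer of a multi-agent system can usually record how the agents move, but not whom they listen to. Recovering the hidden interactions is the subject of *network identification* [2]. Existing methods perturb the network, for example by removing nodes [3], or fit a model to long time series, possibly with some agents hidden [4].

In a *semi-autonomous* network a few agents, the *leaders*, also receive external commands, and the observer may wish to find only these. The *relative tempo* of Shao et al. [5] is suited to this task, because ratios of late-time velocities reveal the slowest mode of the network, its Fiedler vector. Matmon and Zelazo [1] proposed reading off the leaders as the smallest entries of this vector. Their Theorem 1 asserts that this is valid if the leaders are non-adjacent, their degrees satisfy a spacing condition, and the minimum follower–follower degree is large enough. No threshold is given.

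The closest quantitative result is due to Pirani and Sundaram [6]. For a grounded set $S$ with edge boundary $\partial S$, they bound the ratio of the extreme eigenvector entries below by $1-2\sqrt{|S||\partial S|}/\lambda_2$, where $\lambda_2$ is the algebraic connectivity of the ungrounded part. They also observe that bottlenecks destroy this uniformity. Como and Fagnani [7] bound the effect of localized perturbations on stationary distributions. These results measure how flat a vector is, and do not rank leaders against followers.

The contribution of this paper is a set of explicit separation conditions with matching counterexamples. Theorem 1 shows that the governing parameter is effective resistance and not degree. It corrects [1, Thm. 1], removes the adjacency and spacing hypotheses, and has a converse on every connected follower graph. Theorem 2 allows exponentially many leaders when they are spread out. Theorem 3 gives the minimum degree of the whole network that makes every leader set separated.

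Section II fixes the model, and Section III proves the three theorems. Section IV gives an identification algorithm, Section V illustrates it, and Section VI lists what remains open.

*Notations:* The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector. A graph $\mathcal G$ has Laplacian $L(\mathcal G)$, minimum degree $\delta(\mathcal G)$ and algebraic connectivity $\lambda_2(\mathcal G)$. Adjacency is written $i\sim j$, and a node of degree one is *pendant*. In a connected graph the effective resistance is $R(i,j)=(e_i-e_j)^TL^+(e_i-e_j)$, and $\rho(\mathcal G)$ is its largest value. The *voltage from $i$ to $j$* is the vector $h$ with
$$h_i=0,\quad h_j=1,\quad Lh=(e_j-e_i)/R(i,j).$$
It satisfies $0\le h\le1$. Adding nodes or edges never increases a resistance. These facts are in [10, Ch. 2].

## II. PROBLEM STATEMENT

A *network* is a simple connected graph $\mathcal G$ on $n$ nodes, divided into $k$ leaders $\mathcal V_\ell$ and $n_f=n-k$ followers $\mathcal V_f$. The followers induce the *follower graph* $\mathcal H$. With $\chi$ the indicator vector of $\mathcal V_\ell$ and constant inputs $u_i^{\rm ex}$, the dynamics are
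$$\dot x_i=\sum_{j\sim i}(x_j-x_i)+\chi_i(u_i^{\rm ex}-x_i).$$

**Assumption 1.** There is at least one leader and at least one follower.

The grounded Laplacian is $M=L(\mathcal G)+\operatorname{diag}(\chi)$. By the Perron–Frobenius theorem [11], its smallest eigenvalue $\lambda$ is simple and has a positive eigenvector $v$, the *Fiedler vector*. Thus
$$\sum_{j\sim i}(v_i-v_j)=(\lambda-\chi_i)v_i\quad\text{for all } i.\tag{1}$$

We name four extreme nodes. Among the followers, $p$ has the largest entry and $r$ the smallest. Among the leaders, $s$ has the largest entry and $q$ the smallest. The network is *separated* if $v_s<v_r$.

For non-adjacent leaders, let $\phi(j)=\deg(j)/(\deg(j)+1-\lambda)$. The spacing condition of [1] is
$$\epsilon_d:=1-\max_{j\in\mathcal V_\ell}\phi(j)-\max_{j\in\mathcal V_\ell}\min_{l\in\mathcal V_\ell}|\phi(j)-\phi(l)|>0,$$
and the conclusion of [1, Thm. 1] is
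$$v_r-v_s>\max_{j\in\mathcal V_\ell}\min_{l\in\mathcal V_\ell}|v_j-v_l|.\tag{2}$$
As printed, the minima allow $l=j$, so (2) is exactly separation. We also cover the stronger reading in which $k\ge2$ and $l\ne j$.

We consider two problems:

i) find sharp graph conditions for separation;

ii) recover $\mathcal V_\ell$ in a separated network without knowing $\mathcal G$ or $k$.

## III. LEADER-SEPARATING GRAPHS

We start with a balance identity, a form of which appears in [6].

**Proposition 1.** We have $0<\lambda\le k/n<1$ and
$$\sum_{j\in\mathcal V_\ell}v_j=\lambda\,\mathbf 1^Tv.\tag{3}$$
The maximum of $v$ is attained only at followers, and the minimum only at leaders. If $s$ has at most $d$ follower neighbors, then
$$(1-\lambda)v_s\le d\,(v_p-v_s).\tag{4}$$

*Proof.* Summing (1) gives (3), so $\lambda>0$. The Rayleigh quotient of $\mathbf 1$ is $k/n$. By (1), every leader has a strictly larger neighbor and every follower has a strictly smaller one. Finally, $(1-\lambda)v_s=\sum_{j\sim s}(v_j-v_s)$, and leader neighbors contribute nonpositive terms. ∎

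Write $\tilde v$ for the restriction of $v$ to $\mathcal V_f$. The follower rows of (1) read
$$L(\mathcal H)\tilde v=\lambda\tilde v-g,\qquad g_j=\sum_{l\in\mathcal V_\ell,\ l\sim j}(v_j-v_l).\tag{5}$$
Put $\theta=(1-\lambda)/(2-\lambda)\in(0,\tfrac12)$. A pendant leader attached to a follower $j$ has entry $(1-\theta)v_j$ and contributes $\theta v_j$ to $g_j$.

**Definition 1.** A *$(k,d)$-extension* of $\mathcal H$ is a network with follower graph $\mathcal H$ and $k$ leaders, each having at most $d$ follower neighbors. Edges between leaders are unrestricted.

**Lemma 1.** For all nodes $i,j$,
$$|v_i-v_j|\le k(1-\lambda)v_s\,R_{\mathcal G}(i,j).\tag{6}$$
Suppose also that $\mathcal H$ is connected, $\rho=\rho(\mathcal H)$, the leaders are non-adjacent, and $v_p=1$. Then each follower entry lies in $[1-k\rho,1]$, and each leader $j$ has $v_j\in[\phi(j)-k\rho,\phi(j)]$. Under either reading, (2) holds whenever $2k\rho<\epsilon_d$.

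*Proof.* Let $h$ be the voltage from $i$ to $j$ in $\mathcal G$. By (1) and (3),
$$\frac{v_j-v_i}{R_{\mathcal G}(i,j)}=h^TL(\mathcal G)v\le\lambda\sum_{l\in\mathcal V_f}v_l=(1-\lambda)\sum_{l\in\mathcal V_\ell}v_l\le k(1-\lambda)v_s.$$
Exchanging $i$ and $j$ gives (6). The follower bound follows because $R_{\mathcal G}\le\rho$ on followers. By (1), a leader entry is $\phi(j)$ times the mean of its neighbors' entries, which gives the leader bound. Hence $v_r-v_s\ge1-k\rho-\max\phi$, and $|v_j-v_l|\le|\phi(j)-\phi(l)|+k\rho$ for leaders $j,l$. ∎

The next example shows that large follower degrees are not enough.

**Example 1.** Fix integers $k\ge2$ and $d,w\ge1$. Let $\mathcal H$ consist of a clique $A$ on $N^2$ nodes and a clique $C$ on $N$ nodes, joined by $w$ disjoint edges. Attach one leader to $d$ nodes of $A$, and each of the other $k-1$ leaders to $d$ nodes of $C$. Take $v_p=1$ and let $N\to\infty$.

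Resistances inside each clique are at most $2/N$. By (6), $v$ tends along subsequences to constants $v_A$ and $v_C$ on the cliques. Since $\lambda N\to0$, summing (1) over $C$ gives
$$w(v_A-v_C)=\frac{(k-1)d}{d+1}\,v_C .$$
So $v_A=1$, and $v_C$ is determined. The leader attached to $A$ has limiting entry $d/(d+1)$, which exceeds $v_C$ exactly when $w<(k-1)d^2/(d+1)$.

For $k=d=2$ and $w=1$, this leader tends to $2/3$, while the followers in $C$ tend to $3/5$. The leaders are fixed, non-adjacent and of equal degree, so $\epsilon_d>0$, and $\delta(\mathcal H)\to\infty$. Therefore [1, Thm. 1] fails for any degree threshold depending only on the leaders. Its proof passes from a small residual in the eigenvalue equation to a small eigenvector error, and a bottleneck invalidates that step.

Our first theorem identifies the correct parameter.

**Theorem 1.** Let $\mathcal H$ be connected with $n_f\ge2$ nodes, let $\rho=\rho(\mathcal H)$, and let $k,d\ge1$ be integers.

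i) If $kd\rho<1$, every $(k,d)$-extension of $\mathcal H$ is separated, and
$$v_r-v_s\ge(1-kd\rho)\,\frac{1-\lambda}{d+1-\lambda}\,v_p.$$
The constant 1 in the hypothesis cannot be replaced by a larger absolute constant.

ii) If $(k-3)\rho\ge4$, some extension of $\mathcal H$ by $k$ pendant leaders is not separated.

iii) If $k\ge100$, $d\le n_f/2$ and $kd\rho\ge100$, some $(k,d)$-extension of $\mathcal H$ with non-adjacent leaders is not separated.

*Proof.* *Part i).* By (6) and (4), $v_p-v_r\le kd\rho\,(v_p-v_s)$. Hence $v_r-v_s\ge(1-kd\rho)(v_p-v_s)$. Rearranging (4) gives $v_p-v_s\ge(1-\lambda)v_p/(d+1-\lambda)$.

For optimality, take Example 1 with $k=d$ and $w=(k-1)^2$, which is not separated for large $N$. The $w$ joining edges form a cut, so $\rho\ge1/w$. Routing a unit flow equally through them gives $\rho\le1/w+O(1/N)$. Thus $kd\rho\to k^2/(k-1)^2$, which is arbitrarily close to 1 for large $k$.

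*Part ii).* Choose $i,j$ with $R_{\mathcal H}(i,j)=\rho$. Consider the network with $k-1$ pendant leaders at $i$ and one at $j$, and the network with these roles exchanged. Name $i,j$ so that the first has the smaller or equal Fiedler eigenvalue, and let $(\lambda,v)$ be its eigenpair. Define
$$K=L(\mathcal H)+(k-1)\theta\,e_ie_i^T+\theta\,e_je_j^T,$$
and define $K'$ by exchanging $i$ and $j$. By (5), $K\tilde v=\lambda\tilde v$.

If $M'$ is the grounded Laplacian of the second network, then $M'-\lambda I\succeq0$. Eliminating its leader block $(2-\lambda)I$ leaves the Schur complement $K'-\lambda I$, so $K'\succeq\lambda I$. The vector $y=\lambda(K')^{-1}\tilde v$ therefore satisfies $y^T\tilde v\le\tilde v^T\tilde v$, and
$$(k-2)\theta\,(y_iv_i-y_jv_j)=y^T(K-K')\tilde v=\lambda(y^T\tilde v-\tilde v^T\tilde v)\le0.\tag{7}$$

Let $h$ be the voltage from $i$ to $j$ in $\mathcal H$. Set $c=1/\rho$, $P=c+(k-1)\theta$ and $Q=c+\theta$. Pairing $K\tilde v=K'y=\lambda\tilde v$ with $\mathbf 1-h$ and with $h$ gives
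$$Pv_i-cv_j=Qy_i-cy_j=\sigma_0,\qquad Qv_j-cv_i=Py_j-cy_i=\sigma_1,$$
where $\sigma_0=\lambda(\mathbf 1-h)^T\tilde v>0$ and $\sigma_1=\lambda h^T\tilde v>0$. Solving these two systems yields
$$y_jv_j-y_iv_i=\frac{\sigma_1^2-\sigma_0^2}{PQ-c^2}.$$
By (7), $\sigma_1\ge\sigma_0$, that is, $(2c+\theta)v_j\ge(2c+(k-1)\theta)v_i$.

The hypothesis gives $(1-\theta)(k-1)>(k-1)/2\ge2c+1$. This rearranges to $(1-\theta)(2c+(k-1)\theta)>2c+\theta$. Hence $(1-\theta)v_j>v_i$, so the leader at $j$ lies above the follower $i$.

*Part iii).* By part ii) we may assume $(k-3)\rho<4$. Take $i,j$ with $R_{\mathcal H}(i,j)=\rho$ and the voltage $h$ from $i$ to $j$. Name $i,j$ so that $U=\{l:h_l\ge\frac12\}$ contains at least half of the followers. Attach $k-1$ pendant leaders to $i$, and one leader $o$ to a set $T\subseteq U$ of $d$ nodes.

Suppose this network is separated, and scale so that $v_i=1$. Away from $i$, the vector $g$ is supported on $T$ and is positive there, with sum
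$$\gamma=\sum_{l\in T}(v_l-v_o)=(1-\lambda)v_o<1-\lambda.\tag{8}$$
By (3), $\Phi:=\lambda\mathbf 1^T\tilde v=(k-1)\theta+\gamma$. Hence $(1-\lambda)(k-1)/2\le\Phi\le(k+1)/2$.

Let $\Gamma$ be the inverse of $L(\mathcal H)$ with row and column $i$ deleted, padded with zeros. Then
$$\rho\,h_lh_t\le\Gamma_{lt}\le\rho .$$
For the upper bound, the maximum principle gives $\Gamma_{lt}\le\Gamma_{tt}=R_{\mathcal H}(i,t)$. For the lower bound, note that $\Gamma e_j=\rho h$. So $l\mapsto\Gamma_{lt}-\rho h_lh_t$ vanishes at $i$ and $j$ and has nonnegative Laplacian elsewhere, which makes it nonnegative.

By (5), $\tilde v-\mathbf 1=\Gamma(\lambda\tilde v-g)$. Every follower $l$ therefore satisfies
$$\rho\,(h_l\,\lambda h^T\tilde v-\gamma)\le v_l-1\le\rho\,\Phi.\tag{9}$$
Since $k\ge100$ and $\rho<4/(k-3)$, this gives $0.95<v_l<3.1$. Thus $U$ carries more than one fifth of $\mathbf 1^T\tilde v$, and $\lambda h^T\tilde v\ge\Phi/10$. For $l\in T$, (9) now gives
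$$v_l-1\ge\rho\Big(\frac{\Phi}{20}-\gamma\Big)\ge\rho(1-\lambda)\Big(\frac{k-1}{40}-1\Big)\ge(1-\lambda)\frac{k\rho}{100}.$$
Summing over $T$ and using $v_o<1$, we obtain $\gamma>(1-\lambda)kd\rho/100\ge1-\lambda$. This contradicts (8). ∎

The theorem characterizes the graph sequences along which the approach of [1] works.

**Corollary 1.** Let $\mathcal H_1,\mathcal H_2,\dots$ be connected graphs with at least two nodes. The following are equivalent:

i) for each fixed $k$ and $d$, all $(k,d)$-extensions of $\mathcal H_\nu$ are separated once $\nu$ is large;

ii) $\rho(\mathcal H_\nu)\to0$.

*Proof.* Theorem 1(i) shows that ii) implies i). If $\rho(\mathcal H_\nu)\ge\epsilon>0$ infinitely often, apply Theorem 1(ii) with $k\ge3+4/\epsilon$. ∎

We next turn to degree conditions. For a graph with $n$ nodes, minimum degree $\delta$ and Laplacian $L$, put
$$N=\delta+1,\quad m=n-N,\quad z=N-m,\quad B=L-NI+\mathbf 1\mathbf 1^T.\tag{10}$$
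Off the diagonal, $B$ is the adjacency matrix of the complement, and $B_{jj}=\deg(j)-\delta$. So $B$ is symmetric, has nonnegative integer entries, and has all row sums equal to $m$. Passing to the complement also underlies Fiedler's bound $\lambda_2\ge z$ [9].

The resistance threshold at degree $\lfloor n_f/2\rfloor$ used next is due to Chandra et al. [8]. We include a short proof.

**Corollary 2.** If $\delta(\mathcal H)\ge\max\{\lfloor n_f/2\rfloor,\,4kd\}$, every $(k,d)$-extension of $\mathcal H$ is separated. For each $n_f\ge4$, some connected $\mathcal H$ with $\delta(\mathcal H)=\lfloor n_f/2\rfloor-1$ has a non-separated extension by seven pendant leaders.

*Proof.* Apply (10) to $\mathcal H$. Then $z\ge1$, and $\mathcal H$ is connected. The vector $y=L^+(e_i-e_j)$ has sum zero, so $Ny+By=e_i-e_j$. Since $\|By\|_1\le m\|y\|_1$, we get $\|y\|_1\le2/z\le2$. Thus the positive part and the negative part of $y$ each have total mass at most 1.

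The maximum principle gives $y_i\ge0\ge y_j$. Rows $i$ and $j$ then give $Ny_i\le2$ and $-Ny_j\le2$. Hence $\rho\le4/N$, and Theorem 1(i) applies.

For the second claim, join cliques of sizes $\lfloor n_f/2\rfloor$ and $\lceil n_f/2\rceil$ by one edge. Then $\rho\ge1$, and Theorem 1(ii) applies. ∎

The counterexamples in Theorem 1(ii) and (iii) attach many leaders to one follower. When this is excluded, the dependence on $k$ improves exponentially.

**Theorem 2.** Suppose $n_f\ge2$, each leader has between $d_0\ge1$ and $d$ follower neighbors, and each follower has at most $\beta$ leader neighbors. The network is separated if
$$\lambda_2(\mathcal H)\ge6\beta\,\frac d{d_0}\,\big(2+\ln(kd)\big).$$
Conversely, there are non-separated networks with $\beta=d_0=d=1$, arbitrarily large $k$, and $\lambda_2(\mathcal H)\ge(\ln k)/18$.

*Proof.* Put $\kappa=d/d_0$ and $\tau=1+\frac12\ln(kd)$, so that $\lambda_2:=\lambda_2(\mathcal H)\ge12\beta\kappa\tau$. Suppose $v_r\le v_s$. Then $\omega:=v_p-v_r\ge v_p-v_s>0$. Equation (1) at $q$ and inequality (4) give
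$$d_0(v_r-v_q)\le(1-\lambda)v_q\le(1-\lambda)v_s\le d\,\omega .$$
So $\Omega:=v_p-v_q\le2\kappa\omega$. The vector $g$ in (5) has at most $kd$ nonzero entries, each of modulus at most $\beta\Omega$.

Let $L=L(\mathcal H)$ and $\xi=e_p-e_r$. By (5), the derivative of $e^{\lambda t}\xi^Te^{-tL}\tilde v$ is $e^{\lambda t}\xi^Te^{-tL}g$. Since $\xi\perp\mathbf 1$ and $\lambda_2>\lambda$, integration gives
$$\omega=-\int_0^\infty e^{\lambda t}\,\xi^Te^{-tL}g\,dt.$$
The matrix $e^{-tL}$ is stochastic, and it contracts $\mathbf 1^\perp$ by the factor $e^{-\lambda_2t}$. Combining these two bounds, as is usual for mixing times, and using $\min\{1,y\}\le y^{1/\tau}$, we get
$$|\xi^Te^{-tL}g|\le2\beta\Omega\min\{1,\sqrt{kd}\,e^{-\lambda_2t}\}\le2e\,\beta\Omega\,e^{-\lambda_2t/\tau}.$$
Since $\lambda_2/\tau-\lambda\ge11\beta\kappa$, it follows that $\omega\le(4e/11)\,\omega<\omega$, a contradiction.

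For the converse, fix an integer $w\ge1$ and take the complete 4-ary tree with levels $0,\dots,12w+2$. Replace each node by $w$ copies, join all copies of adjacent nodes, and make each level a clique. In the resulting graph $\mathcal H$, a node has $4w$ neighbors in the next level and $w$ in the previous one, where these levels exist.

The vectors that are constant on levels form an invariant subspace of $L(\mathcal H)$. On its orthogonal complement, the cliques alone give Rayleigh quotient at least $w$. Now take a nonconstant eigenvector with level values $y_j$ and eigenvalue $\nu$. The numbers $t_j=2^j(y_{j+1}-y_j)$, extended by zero at both ends, satisfy $\nu t_j=w(5t_j-2t_{j-1}-2t_{j+1})$. At the largest $|t_j|$ this gives $\nu\ge w$. Hence $\lambda_2(\mathcal H)\ge w$.

Attach one pendant leader to each node in levels $0,\dots,12w$. Then $k=w(4^{12w+1}-1)/3$, so $\ln k\le18w$. Also $n_f\ge16k$, so $\lambda\le1/17$ and $\theta-\lambda>1/3$. By symmetry, $\tilde v$ has a constant value $y_j$ on level $j$. With $y_{-1}=y_0$, equation (5) reads
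$$4w(y_{j+1}-y_j)=w(y_j-y_{j-1})+(\theta-\lambda)y_j,\qquad0\le j\le12w.$$
By induction, $y_{j+1}\ge(1+\frac1{12w})y_j$, so $y_{12w}\ge2y_0$. A leader attached to level $12w$ thus has entry $(1-\theta)y_{12w}>y_0$. ∎

In particular, suppose the leaders have disjoint, nonempty follower neighborhoods of equal size. Then $kd\le n_f$, so $\lambda_2(\mathcal H)\ge12+6\ln n_f$ suffices whatever their number and degree.

The last theorem uses only the minimum degree of the whole network. It covers leader sets of every size and position.

**Theorem 3.** Let $1\le k\le n-1$ and $\mu=\min\{k,\,n-k,\,n/3\}$.

i) Every network with $n$ nodes, $k$ leaders and $\delta(\mathcal G)\ge(n+\mu)/2-1$ is separated. In particular, if $\delta(\mathcal G)\ge\lceil2n/3\rceil-1$, the network is separated for every choice of leaders.

ii) For each $n\ge12$, some network with $n$ nodes and $\delta(\mathcal G)=\lceil2n/3\rceil-2$ is not separated.

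iii) If $\mu\ge5$, some network with $n$ nodes, $k$ leaders and $\delta(\mathcal G)=\lceil(n+\mu)/2\rceil-3$ is not separated.

*Proof.* Apply (10) to $\mathcal G$ and put $D=N-\lambda$. Equation (1) becomes
$$(D+\chi_j)v_j+(Bv)_j=\mathbf 1^Tv.\tag{11}$$
For any scaling of $v$, set $u=v-\mathbf 1$ and $c=\mathbf 1^Tv-D-m$. Then (11) has the two equivalent forms
$$Du_j+(Bu)_j=c-\chi_jv_j,\tag{12}$$
$$(D+1)u_j+(Bu)_j=c-1+(1-\chi_j)v_j.\tag{13}$$

*Part i).* The hypothesis says that $z\ge\mu$. Suppose $v_r\le v_s$, and scale so that $v_r\le1\le v_s$. By Proposition 1, $a=u_p$ and $b=-u_q$ are positive, and $-b\le u_j\le a$ for all $j$. Hence $-mb\le(Bu)_j\le ma$. Comparing (12) at $p$ and $r$, and (13) at $q$ and $s$, gives
$$Da\le(Bu)_r-(Bu)_p,\qquad(D+1)b\le(Bu)_q-(Bu)_s.\tag{14}$$
There are three cases.

*Case $z\ge k$.* Choose the scaling $v_r=1$. Negative entries of $u$ then occur only at leaders other than $s$. The off-diagonal entries of $B$ are at most 1, and $u_p,u_s\ge0$. So $(Bu)_p$ and $(Bu)_s$ are at least $-(k-1)b$. By (14), both $Da$ and $Db$ are at most $ma+(k-1)b$. Thus $D\le m+k-1$, that is, $z\le k-1+\lambda<k$, a contradiction.

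*Case $z\ge n-k$.* Choose the scaling $v_s=1$. Positive entries of $u$ occur only at followers other than $r$, so $(Bu)_r$ and $(Bu)_q$ are at most $(n-k-1)a$. As before, (14) gives $z<n-k$, a contradiction.

*Case $z\ge n/3$.* This means $z\ge m$. If $m=0$, then $B=0$, which contradicts (14). So let $m\ge1$, in which case $D>1$.

If $B_{rj}\ge1$, the symmetry of $B$ gives $(Bu)_j\ge u_r-(m-1)b$. By (12) at $j$ and at $r$,
$$Du_j\le c-(Bu)_j\le(D-1)u_r+(Bu)_r+(m-1)b\le(Bu)_r+(m-1)b.$$
Multiplying by $B_{rj}$ and summing over $j$ gives $(z-\lambda)(Bu)_r\le m(m-1)b$. Since $z-\lambda>m-1$, we obtain $(Bu)_r\le mb$.

Similarly, if $B_{sj}\ge1$, then $(Bu)_j\le u_s+(m-1)a$. By (13) at $j$ and at $s$,
$$(D+1)u_j\ge Du_s+(Bu)_s-(m-1)a\ge(Bu)_s-(m-1)a.$$
Summing with weights $B_{sj}$ gives $-(z+1-\lambda)(Bu)_s\le m(m-1)a$. Hence $-(Bu)_s\le(m-1)a$.

Now (14) yields $Da\le2mb$ and $(D+1)b\le(2m-1)a$. Thus $D(D+1)\le2m(2m-1)$, which is impossible because $D>2m-1$.

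*Part ii).* Here $m=\lfloor n/3\rfloor+1\ge5$ and $z\in\{m-3,m-2,m-1\}$. Take two cliques $X\cup\{j\}$ and $Y\cup\{i\}$ with $|X|=|Y|=m$. Join them by a perfect matching containing the edge $ij$, and add $z-2$ nodes adjacent to every other node. The minimum degree is $m+z-1=N-1$, as required. Let the followers be $X\cup\{i\}$.

Suppose this network is separated, and scale so that $v_j=1$. By symmetry, $u$ equals a constant $a$ on $X$ and a constant $-b$ on $Y$. Separation gives $a>0$ and $u_i>0$. Comparing (12) on $X$ and at $i$, and (13) on $Y$ and at $j$, gives
$$(z-\lambda)a=(m-1)b+(D-1)u_i,\qquad(z+1-\lambda)b=(m-1)a.$$
Hence $(z-\lambda)(z+1-\lambda)>(m-1)^2$. This forces $z=m-1$ and $\lambda<\frac12$.

In that case there are $2z$ leaders and $m+1$ followers. By (10) and (1),
$$z(v_p-v_q)\le(Lv)_p-(Lv)_q=\lambda v_p+(1-\lambda)v_q\le v_p.$$
So the leader entries sum to at least $2(z-1)v_p=(2m-4)v_p\ge(m+1)v_p$. This is at least the sum of the follower entries. By (3), $\lambda\ge\frac12$, a contradiction.

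*Part iii).* Here $\mu-4\le z<\mu-2$. It follows that $z\ge1$, $m>z+3$ and $z+3\le k\le n-z-3$. We can therefore write $k=2t+z+1+k_0$ with $1\le t\le m-z-2$ and $0\le k_0\le z$.

Take cliques $X$ and $Y$ of size $m$ with no edge between them, and a set $Z$ of $z$ nodes adjacent to every other node. The minimum degree is $N-1$. Place $t$ leaders in $X$, $t+z+1$ in $Y$, and $k_0$ in $Z$.

By (11), the quantity $(D+\chi_j)v_j$ equals $\sum_{l\in X\cup Z}v_l$ for $j\in X$, and $\sum_{l\in Y\cup Z}v_l$ for $j\in Y$. Let $\xi$ be the entry of a leader in $X$, let $\eta$ be the entry of a follower in $Y$, and let $\Sigma=\sum_{l\in Z}v_l>0$. Then
$$\frac\Sigma\xi=D+1-m-\frac{m-t}D,\qquad\frac\Sigma\eta=D-m+\frac{t+z+1}{D+1}.$$
Therefore $\Sigma/\eta-\Sigma/\xi>(m+z+1)/(N+1)-1=0$, so $\xi>\eta$. ∎

## IV. AN IDENTIFICATION ALGORITHM

The velocities satisfy $\dot x(t)=e^{-Mt}\dot x(0)$, so their ratios approximate those of $v$ [5]. The algorithm of [1] sorts this estimate and cuts at the largest gap. That gap may lie between two leaders, as Section V shows. We keep the sorting step and locate the cut with (3) instead.

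**Algorithm 1: Balance-based leader identification**

1. Measure $\dot x(T)$ and $\dot x(T+1)$.
2. Set $\hat v=\dot x(T)/\mathbf 1^T\dot x(T)$ and $\hat\lambda=\ln\big(\mathbf 1^T\dot x(T)/\mathbf 1^T\dot x(T+1)\big)$.
3. For each $j$, let $S_j$ be the set of nodes carrying the $j$ smallest entries of $\hat v$.
4. Return the set $S_j$ that minimizes $\big|\sum_{i\in S_j}\hat v_i-\hat\lambda\big|$.

**Proposition 2.** Consider a separated network, normalize $\mathbf 1^Tv=1$, and let $\lambda'$ be the second smallest eigenvalue of $M$. Suppose $\dot x(0)=c(v+y)$ with $c\ne0$ and $y\perp v$. Algorithm 1 returns $\mathcal V_\ell$ whenever
$$\varepsilon:=\sqrt n\,\|y\|_2\,e^{-(\lambda'-\lambda)T}<\tfrac1{16}\min\{v_r-v_s,\ v_q\}.$$

*Proof.* For $t\ge T$ we have $\dot x(t)=ce^{-\lambda t}(v+y(t))$ with $\|y(t)\|_1\le\varepsilon<\frac1{16}$. Hence
$$\|\hat v-v\|_1\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon,\qquad|\hat\lambda-\lambda|\le\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon.$$
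The first bound gives $S_k=\mathcal V_\ell$. By (3), the objective in step 4 is at most $8\varepsilon$ at $j=k$. Every other $S_j$ is a proper subset or superset of $\mathcal V_\ell$, so its objective is at least $v_q-8\varepsilon>8\varepsilon$. ∎

The condition $c\ne0$ excludes only a hyperplane of initial states. For every other initial state, the hypothesis holds for all large $T$.

## V. NUMERICAL EXAMPLE

Let $\mathcal H$ be the complete graph on 1000 nodes, so $\rho=0.002$. Attach four non-adjacent leaders of degrees $1,1,9,9$ in any way. Then $kd\rho=0.072$, and Theorem 1 guarantees separation. Since $\lambda<0.004$, Lemma 1 with $v_p=1$ gives the following enclosures.

| Nodes | Range of Fiedler entries |
|---|---|
| Leaders of degree 1 | $[0.492,\ 0.502]$ |
| Leaders of degree 9 | $[0.892,\ 0.901]$ |
| Followers | $[0.992,\ 1]$ |

Here $\epsilon_d\ge0.099>2k\rho$, so (2) holds under both readings. However, the gap between the two pairs of leaders is at least $0.39$, while the gap between leaders and followers is at most $0.108$. The largest-gap rule therefore reports only two leaders, even with exact knowledge of $v$. By Proposition 2, Algorithm 1 reports all four when $c\neq0$ and $T$ is large.

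## VI. CONCLUSIONS

For a fixed number of leaders of bounded degree, separation along a sequence of connected follower graphs is guaranteed exactly when their largest effective resistance tends to zero. For well-spread leaders of comparable degree, logarithmic algebraic connectivity suffices. For arbitrary leader sets and $n\ge12$, the exact minimum-degree threshold is $\lceil2n/3\rceil-1$.

Some quantitative questions remain open. Theorem 1(iii) is proved only for $k\ge100$ and $d\le n_f/2$, and its constant is not optimized. For a prescribed number of leaders with $\mu\ge5$, Theorem 3 leaves one value of the minimum degree undecided. Directed graphs, unequal leader gains and noisy measurements are not treated here.
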